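# The Price of the Last Sample: Tight Per-Round Regret of Posterior Sampling under Correlated Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling is usually judged by its cumulative regret, but each decision it makes comes from a single posterior sample. For Bernoulli bandits with $A$ independent arms, the Bayesian regret of that sample never increases with time and is $O(\sqrt{A/n})$ after $n$ rounds. We determine what happens under arbitrary priors. For bandits, the worst-case regret of the last sample is $\Theta(\sqrt{A\ln A/n})$, and the logarithm is necessary even with Bernoulli rewards. For episodic MDPs with $S$ states and horizon $H$, under mild size conditions, it is $\widetilde\Theta(\min\{H,\sqrt{H^3SA/n}+H^2S^2A/n\})$ for every $n$. Thus the last sample is not minimax optimal, and in MDPs it can need $\widetilde\Omega(S)$ times more episodes than an optimal learner. The lower bounds use priors built from codes, which disclose misleading information at a predictable time.

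## 1 Introduction

Posterior sampling, or Thompson sampling, draws a model from the posterior and acts optimally for it. Its cumulative Bayesian regret is well understood. With $A$ arms and $n$ rounds it is at most $14\sqrt{An}$ under every prior (Bubeck and Liu, 2013). Minimax rates under arbitrary priors were recently obtained for its reinforcement learning version, PSRL (Osband et al., 2013; Goo and Hong, 2026).

A cumulative bound controls the average round. It says little about the user who arrives in a given round, or the policy in use when training stops. For Bernoulli arms with independent priors this distinction is harmless. Lemma 4.6 of Sellke and Slivkins (2021), summed over the arms, shows that the expected reward never decreases, so the last round is as good as the average one. Their proof rests on the FKG inequality, and they name correlated priors as an open direction. Does the last sample remain optimal under correlation, and if not, how much does it lose?

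We show that it does not, and we identify the loss.

| Setting | Minimax simple regret | Last posterior sample, worst prior |
|---|---|---|
| $A$ arms | $\Theta(\sqrt{A/n})$ | $\Theta(\sqrt{A\ln A/n})$ |
| Tabular MDP (capped at $H$) | $\widetilde\Theta(\sqrt{H^3SA/n})$ | $\widetilde\Theta(\sqrt{H^3SA/n}+H^2S^2A/n)$ |

We make three contributions: (i) we determine the bandit rate up to constants, with a Bernoulli lower bound; (ii) we prove a lower bound of order $H^2S^2A/n$ for PSRL, which for long horizons holds even with known deterministic rewards; and (iii) we prove an upper bound that matches this term in all four parameters, up to logarithms.

**Related Work.** The closest result is the monotonicity theorem of Sellke and Slivkins (2021). Sellke (2023) and Kalvit et al. (2024) extend that paper's incentive guarantees to linear and correlated models. Hao et al. (2023) and Agnihotri et al. (2025, Lemma A.1) control late samples through a quantity that is monotone in expectation, the probability of sampling a suboptimal policy. Lemma 3.1 applies this device to visit counts. Liu et al. (2024) study a frequentist last-iterate criterion and show that optimistic algorithms do not attain its optimal rate. For MDPs, simple regret $\widetilde O(\sqrt{H^3SA/n})$ is attainable for all $n$ (Zhang et al., 2024), and the logarithms can be removed for large $n$ (Zamir et al., 2026). *We know of no published lower bound separating the last sample of exact posterior sampling, run with the correct prior, from these minimax rates.*

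## 2 Preliminaries

An episodic MDP has $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state. For each triple $x=(h,s,a)$, a model $\theta$ specifies the law of a reward in $[0,1]$ and a next state. Write $r_\theta(x)$ for the mean reward and $P_\theta(x)$ for the transition law. The value of policy $\pi$ from $(h,s)$ is $V^\pi_{\theta,h}(s)$, and $V^\pi_\theta$ is its value at the start. We fix a measurable choice $\pi_\theta$ of a deterministic policy that is optimal from every $(h,s)$, with value $V^\star_\theta$. A bandit is the case $S=H=1$.

**Priors.** The true model $\theta$ is drawn from a known prior on a standard Borel space. No independence is assumed.

**Learning Objective.** Let $\mathcal F_n$ be the history of the first $n$ episodes, and let $\theta_n$ be a fresh sample from the posterior given $\mathcal F_n$. We study

$$\mathrm{SR}_n=\mathbb E\big[V^\star_\theta-V_\theta^{\pi_{\theta_n}}\big].$$

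This is both the Bayesian regret of episode $n+1$ and the simple regret of returning the last sample.

Throughout, $c,C>0$ denote universal constants that may change from line to line. Tildes hide powers of $\ln(nSAH)$.

## 3 The Posterior Sampling Algorithm

> **Algorithm 1.** For $k=0,1,2,\dots$:
> 1. Draw $\theta_k$ from the posterior given $\mathcal F_k$.
> 2. Run $\pi_{\theta_k}$ in episode $k+1$ and record the states and rewards.

Given $\mathcal F_k$, the models $\theta$ and $\theta_k$ are i.i.d. Hence

$$(\theta,\theta_k,\mathcal F_k)\ \overset{d}{=}\ (\theta_k,\theta,\mathcal F_k).\tag{1}$$

Although regret need not be monotone, any measure of missing data is.

**Lemma 3.1.** *Let $G_k(\vartheta)\ge0$ be a function of $\mathcal F_k$ and a model $\vartheta$ that is nonincreasing in $k\in[k_0,k_1]$. Then*

$$\mathbb E\,G_{k_1}(\theta)\le\frac1{k_1-k_0}\sum_{k=k_0}^{k_1-1}\mathbb E\,G_k(\theta_k).$$

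*Proof.* For each $k$, $\mathbb EG_{k_1}(\theta)\le\mathbb EG_k(\theta)=\mathbb EG_k(\theta_k)$ by (1). ∎

Our lower bounds attach a preferred optimal policy to each model. The next lemma lets us remove the ties afterwards.

**Lemma 3.2.** *Fix a prior on a finite set of labels $\theta$, a policy $\pi_\theta$ for each label, and a finite set of reward values. Then $\mathbb E[V_\theta^{\pi_\theta}-V_\theta^{\pi_{\theta_n}}]$ is continuous in the observation probabilities assigned to the labels.*

*Proof.* If $p$ is the law of $(\theta,\mathcal F_k)$, then $(\theta,\theta_k,\mathcal F_k)$ has law $p(\theta,F)p(\theta_k,F)/\sum_\vartheta p(\vartheta,F)$. With $0/0=0$, this is continuous in $p$. Induct on $k$. ∎

## 4 Theoretical Analysis of the Last Sample

We treat bandits first and then MDPs. All remaining proofs are in Appendix A.

### 4.1 The exact rate for bandits

**Theorem 4.1.** *Let $A\ge2$ and $n\ge\max\{A,A\ln A\}$.*

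*(a) Every prior satisfies $\mathrm{SR}_n\le C\sqrt{A\ln A/n}$.*

*(b) Some finitely supported prior on Bernoulli bandits, each with a unique best arm, satisfies $\mathrm{SR}_n\ge c\sqrt{A\ln A/n}$.*

Under the prior in (b), the first $n$ rounds still have average regret at most $14\sqrt{A/n}$. So monotonicity fails by a factor that grows with $A$.

In the construction, the good arms are described by a random codeword with one flipped coordinate. Until shortly before round $n$, the data look as if there were no code, and the algorithm samples almost uniformly. Then the codeword becomes decodable, and the algorithm begins to bet on the location of the flip. Uniform sampling has not located it, so these bets mostly lose.

### 4.2 The rate for MDPs

Let $\ell=\lceil\log_2(SA)\rceil$.

**Theorem 4.2.** *There is a universal $C_1$ such that the following holds whenever $S\ge C_1\ell^2$ and $H\ge C_1\ell^3$. For every $n\ge1$, some finitely supported prior satisfies, for every tie-breaking rule,*

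$$\mathrm{SR}_n\ge c\min\Big\{H,\ \frac{H^2S^2A}{n\,\ell^4}\Big\}.$$

*If also $H\ge C_1A\ell^4$ and $n\ge HS$, the rewards can be known and deterministic.*

So the sampled policy can lose a constant fraction of the horizon after $\widetilde\Omega(HS^2A)$ episodes. An optimal learner needs only $\widetilde O(HSA)$ episodes to reach any fixed fraction. The next theorem shows that no prior is substantially worse.

**Theorem 4.3.** *For every prior and $n\ge2$, with $L=\ln(8nSAH)$,*

$$\mathrm{SR}_n\le C\Big(L\sqrt{\frac{H^3SA}{n}}+L^3\,\frac{H^2S^2A}{n}\Big).$$

**Corollary 4.4.** *If $S\ge C_1\ell^2$ and $H\ge C_1\ell^3$, then for every $n\ge2$,*

$$\sup_{\text{priors}}\mathrm{SR}_n=\widetilde\Theta\Big(\min\Big\{H,\ \sqrt{\frac{H^3SA}{n}}+\frac{H^2S^2A}{n}\Big\}\Big).$$

**Remark 4.5.** As usual for worst-case bounds, the hard priors depend on $n$. Their regret can jump abruptly. Under the first construction in Appendix A.3, episode $n+1$ has at least $SA/10$ times the Bayesian regret of each earlier episode.

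## 5 Conclusion

Under correlated priors, using the last posterior sample costs a factor $\sqrt{\ln A}$ in bandits and an additive $\widetilde\Theta(H^2S^2A/n)$ in tabular MDPs. Two MDP regimes are not settled here. One is constant horizon. The other is known or Bernoulli rewards with $A$ much larger than $H/\ell^4$, where our lower bound uses rewards with many possible values.

## A Appendix

Symbols introduced in a subsection are local to it. Facts (B1)–(B5) are stated in Appendix B.

### A.1 Proof of Theorem 4.1(a)

We use the decomposition of Russo and Van Roy (2014). Give each arm an i.i.d. sequence of rewards, with mean $\mu_a$ under $\theta$. Let $N_k(a)$ count its pulls in the first $k$ rounds.

Let $m$ be the largest power of two not exceeding $n/A$. Let $j_a$ be the largest element of $\{0,1,2,4,\dots,m\}$ not exceeding $N_n(a)$. Let $\hat\mu_a$ be the average of the first $j_a$ rewards of arm $a$, or $0$ if $j_a=0$. Put $a^\star=\pi_\theta$ and $a'=\pi_{\theta_n}$. By (1), $j_{a^\star}$ and $j_{a'}$ have the same law, and

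$$\mathrm{SR}_n=\mathbb E[\mu_{a^\star}-\hat\mu_{a^\star}]+\mathbb E[\hat\mu_{a'}-\mu_{a'}].$$

Apply Lemma 3.1 to $G_k(\vartheta)=\mathbf 1\{N_k(\pi_\vartheta)<l\}$ for an integer $l\ge1$. Since $\sum_kG_k(\theta_k)\le Al$, we get $\Pr(N_n(a^\star)<l)\le Al/n$. Therefore

$$\Pr(j_{a^\star}=j)\le A\max\{1,2j\}/n.$$

This includes $j=m$, where the right side exceeds one.

Let $Z_j$ be the largest absolute error, over all arms, of the average of the first $j$ rewards. Hoeffding's inequality and a union bound give $\|Z_j\|_4\le C\sqrt{\ln A/j}$. By Hölder's inequality,

$$\mathrm{SR}_n\le\frac{2A}n+C\sum_{j=1,2,4,\dots,m}\sqrt{\frac{\ln A}{j}}\Big(\frac{Aj}{n}\Big)^{3/4}\le C\sqrt{\frac{A\ln A}{n}}.\qquad∎$$

### A.2 Proof of Theorem 4.1(b)

For bounded $A$, give two arms the means $(1\pm\Delta)/2$ in random order, with $\Delta=1/(10\sqrt n)$, and give the rest mean zero. By Pinsker's inequality, any rule picks a wrong arm with constant probability. So assume $A$ is large. All $o(\cdot)$ terms are as $A\to\infty$, uniformly in $n$. Set

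$$B=\lfloor A/2\rfloor,\qquad\Delta=\sqrt{\frac{B\ln B}{100n}}\le\frac1{10},\qquad s=\lfloor nB^{-1/4}\rfloor,\qquad t=n-6s.$$

**Words and streams.** Group the arms into pairs $(j,0),(j,1)$ for $j\in[B]$. A leftover arm has mean zero. Under a word $w\in\{0,1\}^B$, arm $(j,w_j)$ has mean $(1+\Delta)/2$ and its partner has mean $(1-\Delta)/2$.

Pulling either arm of pair $j$ is equivalent to observing a bit $Y$ that equals $w_j$ with probability $(1+\Delta)/2$. Its log-likelihood ratio has magnitude $\lambda=\ln\frac{1+\Delta}{1-\Delta}\le3\Delta$. The KL divergence between its two possible laws is $\kappa=\Delta\lambda$, so $n\kappa/B\le0.03\ln B$.

A *stream* $D_k$ consists of $k$ independent observations $(j,Y)$ with $j$ uniform. Let $Q_k$ be its law when $w$ is uniform, and define

$$\iota_k(w,D_k)=\ln\frac{\Pr(D_k\mid w)}{Q_k(D_k)},\qquad f(k)=\mathbb E\,\iota_k.$$

By symmetry, the law of $\iota_k$ is the same under every true word. We need two facts.

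First, $\iota_k=\sum_j\ln(2\Pr(w_j\mid D_k))$, with posteriors computed for uniform $w$. Replacing one observation changes this by at most $2\lambda$. McDiarmid's inequality gives, for $k\le n$,

$$\Pr\big(|\iota_k-f(k)|>B^{2/3}\big)\le2\exp(-B^{1/3}/\ln B).\tag{2}$$

Second, $f(k)$ is the mutual information between a uniform $w$ and $D_k$. For $k<n$, the chain rule, Pinsker's inequality and (B1) give

$$f(k+1)-f(k)\ge2\Delta^2\,\mathbb E\operatorname{Var}(w_1\mid D_k)\ge\Delta^2\,\mathbb E\min_b\Pr(w_1=b\mid D_k)\ge\tfrac14\Delta^2e^{-k\kappa/B}.$$

Consequently

$$f(t+s)-f(t)\ge B^{0.72}(\ln B)/800\ge4B^{2/3}.\tag{3}$$

**The prior.** Draw $M=\lceil\exp(f(t)+2B^{2/3})\rceil$ independent uniform codewords $c_1,\dots,c_M$, known to the learner. We bound the regret averaged over this codebook.

The label $\theta=(m,I,J,\zeta)$ is uniform on $[M]\times[B]\times[B]\times\{0,1\}$. Its word is $w=c_m\oplus e_I$, that is, $c_m$ with coordinate $I$ flipped. Its preferred arm is $(I,w_I)$ if $\zeta=1$ and $(J,w_J)$ if $\zeta=0$.

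Rewards do not depend on $(J,\zeta)$, so the sampled $(J,\zeta)$ is fresh and uniform in every round. If $p$ is the current posterior of $I$, the next pair therefore has law $q=(p+\mathrm{unif})/2$. Write $\theta_n=(m',I',J',\zeta')$.

**Step 1: a stream of length $t$ hides $I$.** This is the soft-covering argument (see Cuff, 2013). Given the codebook and $I=i$, let $P^i$ be the law of $D_t$. Its density with respect to $Q_t$ is

$$\frac1M\sum_{m}\exp\iota_t(c_m\oplus e_i,D_t).$$

For fixed $D_t$, the summands are i.i.d. with mean one. Split each according to whether $\iota_t\le\gamma:=f(t)+B^{2/3}$. The average of the lower parts has variance at most $e^\gamma/M$. The upper parts have expected total mass $\Pr(\iota_t>\gamma)$. By (2),

$$\mathbb E\,\mathrm{TV}(P^i,Q_t)\le\Pr(\iota_t>\gamma)+\tfrac12\sqrt{e^\gamma/M}=o(B^{-2}).$$

Writing $\bar P=B^{-1}\sum_iP^i$, the triangle inequality gives

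$$\mathbb E\,\mathrm{TV}\big(\Pr(I\in\cdot\mid D_t),\mathrm{unif}\big)=\frac1B\sum_i\mathbb E\,\mathrm{TV}(P^i,\bar P)=o(B^{-2}).\tag{4}$$

**Step 2: the algorithm is initially almost nonadaptive.** We simulate it exactly, in two phases. Draw a stream $D_t=((j_k,Y_k))_{k\le t}$ and independent uniform $U_1,\dots,U_t\in[0,1]$. Call the posterior *balanced* if $|Bq(j)-1|\le1/B$ for all $j$.

While the posterior is balanced, read the stream and accept $(j_k,Y_k)$ as the next round if

$$U_k\le Bq(j_k)/(1+1/B).$$

An accepted pair has law $q$, and its bit is fresh. When the stream ends or balance fails, run the algorithm directly until round $n$. This is the second phase.

In the first phase, $p$ is the conditional law of $I$ given the pairs read, the uniforms and the accepted bits. It is thus a martingale closed by $\Pr(I\in\cdot\mid D_t)$. Imbalance implies $\mathrm{TV}(p,\mathrm{unif})>2B^{-2}$. By Doob's inequality and (4), this has probability $o(1)$.

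Call entry $k$ *low* if $U_k\le1-2/B$. Under balance every low entry is accepted. By Markov's inequality, at most $s$ entries fail to be low, with probability $1-o(1)$. Hence, with probability $1-o(1)$, all low entries are observed and the second phase lasts between $6s$ and $7s$ rounds.

**Step 3: the codeword is decoded.** In a second-phase round whose sampled $\zeta$ is zero, the pair is uniform. Take the observations of these rounds from a second, independent stream. With probability $1-o(1)$ there are at least $2s$ such rounds.

Form $\widetilde D$ from the first $t-s$ low entries, padded with independent observations if there are too few, and the first $2s$ entries of the second stream. Then $\widetilde D$ is a stream of length $t+s$. It is independent of the incorrect codewords, and it is entirely observed with probability $1-o(1)$.

Say that an index $\tilde m$ *passes* if, for some $i$,

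$$\iota_{t+s}(c_{\tilde m}\oplus e_i,\widetilde D)\ge f(t)+3B^{2/3}.$$

By (2) and (3), the true index passes with probability $1-o(1)$. For an incorrect index, $\mathbb E\exp\iota_{t+s}=1$. So some incorrect index passes with probability at most $MB\exp(-f(t)-3B^{2/3})=o(1)$.

This gives a decoder $\hat m$ with error $o(1)$. It uses only the observations and auxiliary variables that leave the posterior unchanged. By (1),

$$\Pr(m'\ne m)\le2\Pr(\hat m\ne m)=o(1).$$

**Step 4: the flip is not found.** Except with probability $o(1)$, $I'$ is the output of a procedure that reads $D_t$ and then makes at most $7s$ adaptive pulls. We bound the success probability of any such procedure.

Fix the codebook and $m$. Let $\mathbb P_i$ correspond to $w=c_m\oplus e_i$, and $\mathbb P_0$ to $w=c_m$. Let $E_i$ be the event that the procedure outputs $i$ or requests more than $k_0=\lceil n/B\rceil$ adaptive pulls of pair $i$. At most $1+7s/k_0\le8B^{3/4}$ of these events occur, so

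$$B^{-1}\textstyle\sum_i\mathbb P_0(E_i)\le8B^{-1/4}.$$

Stop the procedure just before it would receive adaptive observation number $k_0+1$ from pair $i$. The stopped transcript determines $E_i$. The KL divergence between its laws under $\mathbb P_i$ and $\mathbb P_0$ is at most $\kappa(t/B+k_0)\le0.09\ln B$. Data processing, convexity of KL and (B2) give

$$\frac1B\sum_i\mathbb P_i(E_i)\le\frac{0.09\ln B+\ln2}{0.25\ln B-\ln8}=0.36+o(1).$$

**Step 5: regret.** If $\zeta'=1$, $m'=m$ and $I'\ne I$, the sampled word is wrong at coordinate $I'$, and the chosen arm loses $\Delta$. Thus some codebook has

$$\mathrm{SR}_n\ge\tfrac\Delta2(0.64-o(1))\ge0.3\Delta.$$

Finally, replace each mean $\mu_a$ by $(1-\varepsilon)\mu_a+\varepsilon\mathbf 1\{a=\pi_\theta\}$. The best arm becomes unique, and Lemma 3.2 gives $\mathrm{SR}_n\ge\Delta/4$ for small $\varepsilon$. ∎

### A.3 Proof of Theorem 4.2

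The MDP contains a trap behind $\ell$ gates. Early samples rarely pass all the gates, so the trap stays unexplored. A clock then discloses a secret, after which samples pass them with high probability.

Let $B$ be the largest power of two not exceeding $S/8$. Set

$$D=32\ell,\qquad M=\Big\lfloor\frac S{4D}\Big\rfloor,\qquad\Lambda=768\ell^2,\qquad T=\Big\lfloor\frac{H}{8(\Lambda+\ell+1)}\Big\rfloor,$$

$$w=\frac{TM}{32\ell},\qquad n_0=BAw,\qquad q=\min\{1,n_0/n\}.$$

For large $C_1$ we have $M,T\ge\ell$, $w\ge2$ and $n_0\ge cHS^2A/\ell^4$. It suffices to prove $\mathrm{SR}_n\ge qH/10$.

**States.** We use a binary tree with $B$ leaves, *cells* $(i,b,z)\in[M]\times\{0,1\}\times[D]$, and five states named *start*, *wait*, *done*, *safe* and *dead*. There are at most $S$ states in total.

The states *safe* and *dead* are absorbing. Each of the last $\lfloor H/2\rfloor$ steps pays $1$ in *safe*, and all other rewards are zero. From *start*, the agent moves to *wait* with probability $q$ and to *safe* otherwise. In the first case the episode is *active*. Pairs $(h,s)$ that cannot occur lead to *safe*.

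**Stages.** After the first step come $\Lambda$ clock stages, $\ell$ gate stages and one trap stage. Each takes $2T$ steps, so they end by step $H/2$.

In each stage the agent leaves *wait* at a uniformly random *slot* $t\in[T]$, implemented by time-dependent transition probabilities. In clock and gate stages it then descends the tree, with action 1 going left and the others right, and chooses an action at the leaf. This selects one of $BA\le2^\ell$ leaf–action pairs $x$. The next state is a cell with a uniformly random row $i\in[M]$. The step and the state determine the slot. The state *done* holds the agent until it returns to *wait* for the next stage.

- *Clock stage $j$.* The cell is $(i,\mathrm{bit}(j,t,x,i),1)$, and every action there leads to *done*. The policy $\pi_\theta$ selects $x=y(j,t)$.
- *Gate stage $j$.* The cell is $(i,\mathsf b(j,t,x,i),\mathsf z(j,t,x,i))$. Action 1 *passes* to *done*, and the others exit to *safe*. The policy $\pi_\theta$ selects $x=x^\star(j,t)$. At cell $(i,b,z)$, it passes exactly when
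$$b=\mathsf b(j,t,x^\star(j,t),i)\quad\text{and}\quad z\ne\mathsf z(j,t,x^\star(j,t),i).$$
- *Trap stage.* The agent moves from *wait* directly to $(i,0,1)$, with $i$ uniform. Action $g(t,i)\in\{1,2\}$ leads to *safe*, and the others to *dead*. The policy $\pi_\theta$ plays $g(t,i)$.

Under the prior, all entries of the tables $y,x^\star,\mathsf b,\mathsf z,g$ are independent and uniform. The table $\mathrm{bit}$ is specified below. In model $\theta$, the policy $\pi_\theta$ never enters *dead* from another state, so it is optimal everywhere. The table $y$ does not affect observations, so its sampled value is fresh and uniform in every episode.

The *secret* $\omega$ lists $x^\star(j,t)$ and $\mathsf b(j,t,x^\star(j,t),\cdot)$ for all gates and slots. It fits in $2e$ bits, where $e=\ell TM=w\Lambda/24$.

**What the clock must do.** Its observations will depend on the tables above only through $\omega$. Let $\Xi$ record which of the first $n$ episodes are active and which clock positions they read. This record can be drawn in advance, independently of $\theta$. We need a time $n_1$ with $q(n-n_1)\le w$ and an event $\mathcal E$, determined by $\Xi$, with $\Pr(\mathcal E)\ge7/8$. On $\mathcal E$ we require:

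1. For every $k<n_1$, the likelihood of the clock observations of the first $k$ episodes does not depend on $\omega$.
2. The clock observations of the first $n$ episodes determine $\omega$.

**A clock in the rewards.** We use the scheme of Shamir (1979), with $n_1=n$ and $\mathrm{bit}\equiv0$. Choose a prime $p>\max\{2^{2e},4n^2+1\}$. Include in $\theta$ a uniform polynomial $F$ over $\mathbb F_p$ of degree less than $n$, subject to $F(0)=\omega$.

The first reward of each episode is $\frac12\pm\mathrm{code}(\xi,F(\xi))$. Here the sign is fair, the position $\xi$ is uniform on $\mathbb F_p\setminus\{0\}$, and $\mathrm{code}$ is a fixed injection into $(0,\frac12)$. This reward has mean $\frac12$ in every model.

Fewer than $n$ evaluations are independent of $\omega$, and $n$ distinct evaluations determine it. Let $\mathcal E$ be the event that the $n$ positions are distinct. Its probability is at least $7/8$.

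**A clock in the transitions.** Suppose $H\ge C_1A\ell^4$ and $n\ge HS$. We keep the deterministic rewards and share the secret with a random linear code (Chen et al., 2007). Let $n_1=n-\lfloor w/q\rfloor$, which is nonnegative because $qn\ge w$.

Each active episode reads one uniform position $(t,x,i)$ in each clock stage. Let $Y_k$ count the distinct positions read in $k$ episodes. A position has been read before with probability at most $qn/(TBAM)\le\frac12$. Hence

$$\mathbb EY_n-\mathbb EY_{n_1}\ge q(n-n_1)\Lambda/2\ge w\Lambda/4=6e.$$

Resampling one episode changes $Y_k$ by at most $\Lambda$, and only if one of its two versions is active. The Efron–Stein inequality gives $\operatorname{Var}Y_k\le n_0\Lambda^2$ for $k\le n$. Thus $Y_{n_1}$ and $Y_n$ are both within $e$ of their means, except with probability $Cn_0/w^2\le CA\ell^4/H$. This is at most $1/16$ for large $C_1$.

Put $d=\lceil\mathbb EY_{n_1}\rceil+2e$. Include a uniform $\nu\in\mathbb F_2^d$ in $\theta$, and let $\mathrm{bit}=G\,(\nu,\omega)$, where the binary matrix $G$ has one row per position. On the event above,

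$$Y_{n_1}\le d-e\qquad\text{and}\qquad Y_n\ge(d+2e)+e-1.$$

For uniform $G$, (B5) then gives two properties, except with probability $3\cdot2^{-e}\le1/16$. The rows read by time $n_1$ are linearly independent on the first $d$ columns, and the rows read by time $n$ have full column rank. These imply requirements 1 and 2. Let $\mathcal E$ be the event that both properties hold, and fix a $G$ with $\Pr(\mathcal E)\ge7/8$.

**The first $n$ episodes.** Use either clock, and condition on a value of $\Xi$ in $\mathcal E$. In episodes $1,\dots,n_1$, the posterior of $(x^\star,\mathsf b,\mathsf z,g)$ is the prior conditioned on the entries read so far. This has two consequences.

First, the sampled choice of $x$ at a gate equals the true $x^\star(j,t)$ with probability $1/(BA)$.

Second, each gate is passed with conditional probability at most $\frac12$. If the entry being read was read earlier, the sample knows its $\mathsf z$ value and exits. Otherwise its true $\mathsf b$ value is a fair bit independent of the sample.

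The remaining episodes include at most $w$ active ones in expectation. Average over $\Xi$, counting only outcomes in $\mathcal E$. At each gate, the expected number of entries read with $x=x^\star(j,t)$ is at most $qn/(BA)+w\le2w$. The expected number of trap visits is at most $qn2^{-\ell}+w\le2w$.

**Episode $n+1$.** Condition on this episode being active, and draw its slots and rows in advance. They select an entry $(j,t,x^\star(j,t),i)$ at each gate and an entry $(t,i)$ of the trap. Each is uniform among $TM$ possibilities. The probability that $\mathcal E$ holds and some selected entry was read before is at most $(\ell+1)\,2w/(TM)\le1/8$.

So with probability at least $3/4$, the secret is known and all selected entries are unread. On this event $\theta_n$ has the correct secret. It therefore chooses the true $x^\star$ at each gate and matches the bit it sees.

The selected $\mathsf z$ and $g$ entries have affected no observation, so their true and sampled values are independent and uniform. The sampled policy passes all gates with probability $(1-1/D)^\ell\ge31/32$. It then enters *dead* with probability $\frac12$. Hence

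$$\mathrm{SR}_n\ge q\cdot\tfrac34\cdot\tfrac{31}{32}\cdot\tfrac12\cdot\lfloor H/2\rfloor\ge qH/9.$$

**Removing ties.** At every reachable nonabsorbing $(h,s)$, let each action other than $\pi_\theta(h,s)$ divert to *dead* with probability $\varepsilon$. Then $\pi_\theta(h,s)$ is the unique optimal action there, and actions elsewhere are irrelevant. Lemma 3.2 gives $\mathrm{SR}_n\ge qH/10$ for small $\varepsilon$. ∎

For the reward clock, requirement 1 holds for every $\Xi$. Each earlier episode thus has regret at most $q2^{-\ell}H/2$ before the perturbation, and at most $qH/(SA)$ after it. This proves the claim in Remark 4.5.

### A.4 Proof of Theorem 4.3

Let $d(p,p')^2=\sum(\sqrt p-\sqrt{p'})^2$. Given $u\ge0$, call two models *$u$-close* if, for every $x$,

$$|r(x)-r'(x)|^2\le u(x)\qquad\text{and}\qquad d(P(x),P'(x))^2\le u(x).$$

For a deterministic policy $\pi$, define

$$\Phi_h(s;\vartheta,\pi,u)=\mathbb E_{\vartheta,\pi}\Big[\min\Big\{1,\sum_{j=h}^Hu(x_j)\Big\}\,\Big|\,s_h=s\Big].$$

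Write $\Phi(\vartheta,\pi,u)$ for its value at the start. The first lemma is a stopped form of Hellinger subadditivity (Jayram, 2009).

**Lemma A.1.** *Let $\vartheta,\vartheta'$ be $u$-close, and let $\psi=\Phi_h(s;\vartheta,\pi,u)$. Then*

$$\Phi_h(s;\vartheta',\pi,u)\le18\psi\qquad\text{and}\qquad|V^\pi_{\vartheta,h}(s)-V^\pi_{\vartheta',h}(s)|\le5H\sqrt\psi.$$

*Proof.* Let $\tau$ be the first $j$ with $\sum_{i=h}^ju(x_i)>1$, or $H+1$ if there is none. Let $p,p'$ be the two laws of $(s_h,\dots,s_\tau)$, and put $\eta=d(p,p')$. Both $\phi=\min\{1,\sum_{j\ge h}u(x_j)\}$ and $a=\sum_{h\le j<\tau}u(x_j)\le\phi$ are functions of this stopped path.

Let $\rho(x)=\sum_{s'}\sqrt{P(s'|x)P'(s'|x)}\ge1-u(x)/2$. The kernels $\sqrt{PP'}/\rho$ define a probability law on stopped paths. Since $\prod_{j<\tau}\rho(x_j)\ge1-a/2$,

$$1=\sum\frac{\sqrt{pp'}}{\prod_{j<\tau}\rho(x_j)}\le\sum\sqrt{pp'}\,(1+a).$$

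By Cauchy–Schwarz, $\eta^2/2\le\sum\sqrt{pp'}\,a\le\psi+\eta\sqrt\psi$. Hence $\eta^2\le8\psi$. The first claim follows from $p'\le2p+2(\sqrt p-\sqrt{p'})^2$.

The laws of the full paths are within total variation $\eta+p(\tau\le H)\le4\sqrt\psi$. Along any path, $\sum_j|r-r'|(x_j)\le H\sqrt\phi$. Together these give the second claim. ∎

**Confidence sets.** Let $m=\lfloor n/2\rfloor$. Block 1 consists of episodes $1,\dots,m$, and block 2 of episodes $m+1,\dots,2m$. Let $N_k^i(x)$ count the visits to $x$ in block $i$ up to episode $k$. Put

$$u_k^i(x)=\beta/\max\{1,N_k^i(x)\},\qquad\beta=C_0SL,$$

for a large constant $C_0$.

Let $\mathcal C_k^i$ be the compact set of all mean rewards and transition laws that are $(u_k^i/4)$-close, at every visited $x$, to the empirical ones from these visits. Any two of its members are $u_k^i$-close. By Hoeffding's inequality, (B3) and a union bound, $\theta$ lies in all these sets with probability at least $1-1/n$.

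Let $u=\max\{u^1_m,u^2_{2m}\}$ and $\psi=\Phi(\theta,\pi_\theta,u)$.

**Lemma A.2.** $\mathbb E\psi\le CHS^2AL^2/n$.

*Proof.* Apply Lemma 3.1 within block $i$ to $G_k(\vartheta)=\Phi(\vartheta,\pi_\vartheta,u_k^i)$. By (1), both $\theta$ and $\theta_k$ lie in $\mathcal C_k^i$ except with probability $2/n$. Lemma A.1 gives

$$\mathbb EG_k(\theta_k)\le18\,\mathbb E\,\Phi(\theta,\pi_{\theta_k},u_k^i)+2/n.$$

The expectation on the right is at most the expected sum of $u_k^i$ along episode $k+1$. Each $x$ is visited at most once per episode, so these sums total at most $\beta HSA(2+\ln n)$ over the block. Divide by $m$ and add the bounds for the two blocks. ∎

**A reference value.** We combine a reference value function (Zhang et al., 2020) with the law of total variance (Azar et al., 2017). Define

$$R_h(s)=\min_{\vartheta\in\mathcal C_m^1}V^\star_{\vartheta,h}(s).$$

This function is fixed before block 2 begins. Let $\hat r,\hat P$ be the estimates from block 2, and let $\sigma_p$ denote standard deviation under $p$. Call $\vartheta$ *good* if it lies in $\mathcal C^1_m\cap\mathcal C^2_{2m}$ and, whenever $N=N^2_{2m}(x)\ge1$,

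$$|r_\vartheta(x)-\hat r(x)|+|(P_\vartheta(x)-\hat P(x))R_{h+1}|\le C\sqrt{\frac LN}\big(1+\sigma_{P_\vartheta(x)}(R_{h+1})\big)+\frac{CHL}N.\tag{5}$$

Apply Bernstein's inequality conditionally on $(\theta,\mathcal F_m)$, with a union bound over $x$ and $N$. Then $\theta$ is good with probability at least $1-2/n$. By (1), so is $\theta'=\theta_n$.

Fix the history and good $\theta,\theta'$. Put $\pi=\pi_\theta$, $V=V^\star_\theta$ and $U=V^\pi_{\theta'}$, viewed as functions of $(h,s)$. Unprimed $r,P$ belong to $\theta$ and primed ones to $\theta'$. Let $\mathsf E$ denote expectation over a path of $\pi$ in $\theta$, with $\tau$ and $\phi$ as in Lemma A.1 for $h=1$. Write

$$\langle F\rangle=\mathsf E\sum_{h<\tau}F(x_h),\qquad\sigma(f)(x)=\sigma_{P(x)}(f_{h+1}),\qquad\psi_h(s)=\Phi_h(s;\theta,\pi,u).$$

Both $\langle u\rangle$ and the probability of $\tau\le H$ are at most $\psi$. Let $\bar\psi=L\psi+1/n$.

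**Lemma A.3.** *For $W\in\{U,R\}$, $\ \langle\sigma(V-W)^2\rangle\le CH^2\bar\psi$.*

*Proof.* Let $g=V-W$, $x=(h,s,\pi(h,s))$ and $b=\sqrt u\,(1+2\sigma(W))+Hu$. We claim

$$|g_h(s)|\le5H\sqrt{\psi_h(s)},\qquad|g_h(s)|\le|P(x)g_{h+1}|+b(x).\tag{6}$$

For $W=U$, use Lemma A.1, (B4) and the identity

$$g_h=(r-r')+(P-P')U_{h+1}+Pg_{h+1}.\tag{7}$$

For $W=R$, we have $g\ge0$ because $\theta\in\mathcal C_m^1$. Let $\vartheta$ attain the minimum defining $R_h(s)$. It is $u$-close to $\theta$, and

$$R_h(s)\ge V^\pi_{\vartheta,h}(s),\qquad R_h(s)\ge r_\vartheta(x)+P_\vartheta(x)R_{h+1}.$$

So Lemma A.1 and (B4) again give (6).

By (6), $g_h^2-(Pg_{h+1})^2\le2|g_h|b$. Telescoping up to $\tau$ yields

$$X:=\langle\sigma(g)^2\rangle\le\mathsf E\,g_\tau(s_\tau)^2+2\langle|g|b\rangle\le H^2\psi+2\langle|g|b\rangle.$$

Put $v=(1+2\sigma(V))^2$ and $Z=\sum_{h=1}^Hv(x_h)$. By the Markov property, $\langle\psi_hv\rangle\le\mathsf E[\phi Z]$. Now use $\sigma(W)\le\sigma(V)+\sigma(g)$, $|g|\le H$, (6) and Cauchy–Schwarz:

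$$\langle|g|b\rangle\le5H\sqrt{\psi\,\mathsf E[\phi Z]}+2H\sqrt{\psi X}+H^2\psi.$$

By the law of total variance, the expected remaining sum of $v$ from any $(h,s)$ is at most $10H^2$. Expanding $Z^k$ over ordered indices and conditioning successively gives $\mathsf EZ^k\le k!\,(10H^2)^k$. Thus $\mathsf E\exp(Z/(20H^2))\le2$, and

$$\mathsf E[\phi Z]\le20H^2L\psi+\mathsf E(Z-20H^2L)_+\le40H^2\bar\psi.$$

Therefore $X\le CH^2\bar\psi+4H\sqrt{\psi X}$, which proves the lemma. ∎

**Completing the proof.** Unrolling (7) up to $\tau$ gives

$$V_1-U_1\le\langle|\delta|\rangle+H\psi,\qquad\delta=(r-r')+(P-P')R+(P-P')(U-R).$$

Before $\tau$ we have $u\le1$, so $N\ge1$ and $L/N\le u/S$ in (5). Apply (5) to both models. Use (B4) to bound $\sigma_{P'}(R)$ and the last term of $\delta$. This gives

$$|\delta|\le C\sqrt{u/S}\,(1+\sigma(V))+C\sqrt u\,\big(\sigma(V-R)+\sigma(V-U)\big)+CHu.$$

Cauchy–Schwarz, $\langle v\rangle\le10H^2$ and Lemma A.3 yield

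$$V_1-U_1\le CH\sqrt{\psi/S}+CH\bar\psi.$$

By (1), $\mathrm{SR}_n=\mathbb E[V^\star_\theta-V^{\pi_\theta}_{\theta'}]$. The event that one of the two models is not good contributes at most $4H/n$. Jensen's inequality and Lemma A.2 finish the proof. ∎

### A.5 Proof of Corollary 4.4

The upper bound is Theorem 4.3, together with $\mathrm{SR}_n\le H$. Theorem 4.2 gives the second term of the lower bound. It also gives $\widetilde\Omega(H)$ when $n<HSA\ln(HSA)$.

For larger $n$, use the embedding of Domingues et al. (2021), with the tree and rewards of Appendix A.3. The agent chooses one of $\lfloor H/4\rfloor$ times to enter the tree, then a leaf and an action. Each of these $N=\Theta(HSA)$ choices leads to *safe* with its own probability, and to *dead* otherwise. PSRL is then Thompson sampling on an $N$-armed Bernoulli bandit, with regret scaled by $\lfloor H/2\rfloor$. Theorem 4.1(b) gives

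$$\mathrm{SR}_n\ge c\sqrt{H^3SA\ln(HSA)/n}.$$

The larger of the two lower bounds is at least half their sum. ∎

## B Auxiliary Definitions and Lemmas

The following facts are standard.

**(B1)** (Bretagnolle–Huber.) $\sum\min\{p,p'\}\ge\frac12\exp(-\mathrm{KL}(p\|p'))$.

**(B2)** $\mathrm{KL}(\mathrm{Bern}(a)\|\mathrm{Bern}(b))\ge a\ln(1/b)-\ln2$.

**(B3)** $\mathrm{TV}\le d$ and $d^2\le\mathrm{KL}$. By the method of types, the empirical law $\hat p$ of $j$ independent draws from a law $p$ on $S$ points satisfies $\Pr(\mathrm{KL}(\hat p\|p)>t)\le(j+1)^S\exp(-jt)$.

**(B4)** If $f$ takes values in an interval of length $D$ and $d=d(p,p')$, then

$$\sigma_{p'}(f)\le\sigma_p(f)+Dd,\qquad|(p-p')f|\le2d\,\sigma_p(f)+Dd^2.$$

Indeed, with $\bar f=f-pf$, the triangle inequality gives $\|\sqrt{p'}\bar f\|_2\le\sigma_p(f)+Dd$. Then apply Cauchy–Schwarz to $\sum(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})\bar f$.

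**(B5)** A uniform $a\times b$ matrix over $\mathbb F_2$ has full rank with probability at least $1-2^{-|a-b|}$.
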